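# Nonnegatively Curved Line Graphs Are One-Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping communities in a graph $G$ can be detected by computing Ollivier's Ricci curvature on the line graph $L(G)$ and cutting where it is most negative. We ask which graphs have no negative curvature on their line graph at all. Nonnegatively curved graphs exist in every dimension, but we show that nonnegatively curved line graphs do not. Either $G$ is a blow-up of a cycle from an explicit list, or all of $G$ lies within distance $R$ of a single geodesic, where $R$ is an absolute constant. No assumption on the degrees is needed. We also prove a sharp Bonnet–Myers theorem. Among graphs of maximum degree at most $\Delta$ with positively curved line graph, the largest diameter is $2\log_\zeta\Delta+O(1)$, where $\zeta=1.409\ldots$ solves $3\zeta^3=\zeta^2+\zeta+5$. For regular graphs the largest diameter is $3$.

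## 1 Introduction

Discrete Ricci curvature has become a common tool for finding communities in networks, because edges between communities tend to have low curvature. When communities overlap, such edges need not exist. Tian, Lubberts and Weber (2025) therefore compute curvature on the *line graph* $L(G)$, in which a vertex shared by two communities turns into a set of bridges. This leads them to compare the curvature of a graph with that of its line graph. For Forman's curvature they find an exact identity, so that lower bounds pass from $G$ to $L(G)$. For Ollivier's curvature they give local upper and lower bounds.

To interpret a negatively curved edge of $L(G)$, one should know when such edges can be avoided. *Which graphs have a line graph of nonnegative Ollivier curvature?* Without the passage to the line graph, the class is very rich. It contains all abelian Cayley graphs, and hence tori of every dimension. One might expect line graphs to be at least as flexible, since they are built from cliques and triangles increase curvature.

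We show that the opposite is true. On a line graph, nonnegative curvature excludes both a second dimension and long branches, at a scale that depends neither on the size of the graph nor on its degrees.

### 1.1 Overview and Summary of Contributions

We prove the following.

1. We classify the graphs with nonnegatively curved line graph that contain an isometric cycle of length at least $14$. They are the blow-ups of that cycle whose class sizes are $3$-periodic and take at most one value other than $1$ (Theorem 5.1).
2. In every other graph with nonnegatively curved line graph, each vertex is within an absolute constant distance of any longest geodesic (Theorem 5.3).
3. Under positive curvature, we determine the largest possible diameter in terms of the maximum degree, up to an additive constant (Theorem 5.5). For regular graphs we determine it exactly (Theorem 5.6).

The main tool is a comparison inequality special to line graphs: once the drift of the random walk along a geodesic is negative, its absolute value grows geometrically (sec. 4). The longer proofs are in Appendix A.

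## 2 Line Graphs and Their Curvature

Throughout, $G$ is a finite, simple, connected, unweighted graph with at least three vertices. We write $d(\cdot,\cdot)$ for its path distance, $N(v)$ for the set of neighbors of $v$, and $d_v=|N(v)|$. A *geodesic* is a shortest path. A cycle is *isometric* if distances along it agree with distances in $G$. All constants implicit in $O(\cdot)$ are absolute.

The vertices of $L(G)$ are the edges of $G$, and two of them are adjacent if they share an endpoint. The degree of $uv$ in $L(G)$ is $D_{uv}=d_u+d_v-2$. The distance in $L(G)$ between two distinct edges is one more than the least distance in $G$ between their endpoints.

**Definition 2.1 (Curvature).** For $\alpha\in[0,1)$, let $m_e^\alpha$ put mass $\alpha$ on $e$ and mass $(1-\alpha)/D_e$ on each neighbor of $e$ in $L(G)$. For adjacent $e,f$, set
$$\mathrm{Ric}^\alpha(e,f)=1-W_1(m_e^\alpha,m_f^\alpha),\qquad \kappa(e,f)=\lim_{\alpha\to1}\frac{\mathrm{Ric}^\alpha(e,f)}{1-\alpha},$$
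where $W_1$ is the Wasserstein-1 distance on $L(G)$. We call $L(G)$ *nonnegatively curved* if $\kappa\ge0$ on all adjacent pairs, and *positively curved* if $\kappa>0$ on all adjacent pairs.

The curvature used by Tian et al. (2025) is $\mathrm{Ric}_O=\mathrm{Ric}^0$. Lin, Lu and Yau (2011) showed that $\mathrm{Ric}^\alpha/(1-\alpha)$ is bounded and nondecreasing in $\alpha$, so $\mathrm{Ric}_O\le\kappa$. Our hypotheses concern $\kappa$, while our examples are verified for $\mathrm{Ric}_O$. Hence every theorem below also holds for $\mathrm{Ric}_O$, and for each $\mathrm{Ric}^\alpha$.

**Definition 2.2 (Blow-up).** A *blow-up* of a path or cycle replaces each vertex by a nonempty independent set, called a *class*, and each edge by a complete bipartite graph.

## 3 Related Work

**Curvature of line graphs.** Clustering through the line graph was proposed by Evans and Lambiotte (2010). The quantity $\mathrm{Ric}_O$ appears in Yamada (2017) as a curvature between edges, together with examples and an eigenvalue estimate under positive curvature. Both Yamada (2017) and Tian et al. (2025) specialize the local bounds of Jost and Liu (2014) to this setting. We know of no earlier result on the large-scale structure of such graphs that uses the line graph hypothesis.

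**Nonnegative curvature.** Han and Wang (2021) classified the nonnegatively curved graphs with maximum degree at most $3$ and diameter at least $6$. Bai, Cheng and Hua (2026) proved polynomial volume growth for every bounded degree. Transitive graphs of nonnegative curvature are quasi-isometric to Euclidean lattices (Brena, Hutchcroft and Münch, 2026). In general the dimension can grow with the degree. For line graphs we obtain dimension one, with constants independent of the degree.

**Positive curvature.** The Bonnet–Myers theorem of Ollivier (2009) and Lin, Lu and Yau (2011) gives diameter $O(\Delta^2)$ for positively curved graphs of maximum degree $\Delta$. For $d$-regular graphs, Brooks et al. (2026) proved the bound $2d-2$. Applied to $L(G)$, these give a quadratic bound in general and a linear bound for regular $G$. We replace them by a logarithmic bound and a constant bound, both sharp.

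**Methods.** Testing curvature with integer-valued Lipschitz functions is standard. So is the resulting monotonicity of the drift along geodesics, which underlies the Laplacian comparison of Münch and Wojciechowski (2019) and the argument of Brooks et al. (2026). Layered graphs similar to our examples were studied by Cushing et al. (2020). The new ingredients are the two refinements of monotonicity in Lemma 4.3 and their consequences.

## 4 Line Graph Curvature along Geodesics

### 4.1 Bounds from the base graph

We begin with an upper bound that can be read off from $G$.

**Lemma 4.1.** *Let $u,v,w$ be a path with $u\not\sim w$. Let $A\subseteq N(u)\setminus N(w)$ and $B\subseteq N(w)\setminus N(u)$ be sets with no edge between them.*

*(a) If $N(v)=C\sqcup F$ with $u\in C$, $w\in F$ and $A\cap F=B\cap C=\emptyset$, then*
$$\kappa(uv,vw)\le\frac{|F|-|A|}{D_{uv}}-\frac{|B|-|C|}{D_{vw}}.$$

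*(b) If $\kappa(uv,vw)\ge0$, and $A,B$ are nonempty and disjoint from $N(v)$, then $|A|+|B|\le d_v$.*

*Proof.* (a) On the edges incident to $u$, $v$ or $w$, define
$$\varphi(ux)=-\mathbf 1_A(x),\qquad \varphi(vy)=\mathbf 1_F(y),\qquad \varphi(wz)=1+\mathbf 1_B(z).$$
Since $v\notin A\cup B$ and $u\not\sim w$, this is consistent, with $\varphi(uv)=0$ and $\varphi(vw)=1$.

Let $x\in A$. Neither $u$ nor $x$ lies in $\{v\}\cup F$, and neither is equal or adjacent to $w$. So an edge of value $-1$ is disjoint from all edges of positive value. Symmetrically, an edge of value $2$ is disjoint from all edges of value at most $0$. For $x\in A$ and $z\in B$, no edge joins $\{u,x\}$ to $\{w,z\}$, so $ux$ and $wz$ are at distance at least $3$. Thus $\varphi$ is 1-Lipschitz, and integrating it against the two measures gives
$$W_1(m^\alpha_{uv},m^\alpha_{vw})\ge1+(1-\alpha)\left(\frac{|B|-|C|}{D_{vw}}-\frac{|F|-|A|}{D_{uv}}\right).$$

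(b) Suppose $|A|+|B|>d_v$, and apply (a) with $|F|=\min(|A|,d_v-1)$. Then $|F|\le|A|$ and $|C|\le|B|$, and one of these inequalities is strict. Hence $\kappa(uv,vw)<0$. ∎

For blow-ups, the bound is attained.

**Lemma 4.2.** *Let $u,v,w$ be a path in a blow-up of a path, or of a cycle of length at least $14$.*

*(a) If $u,w$ lie in the same class, then $\mathrm{Ric}_O(uv,vw)\ge(d_v-2)/D_{uv}$.*

*(b) Otherwise, let $u,v,w$ lie in the middle three of five consecutive classes of sizes $a_1,\dots,a_5$. Give missing classes size $0$, and orient the path so that $a_1\le a_5$. If $a_1\ge1$, then*
$$\mathrm{Ric}_O(uv,vw)=\kappa(uv,vw)=\frac1{D_{vw}}\left(a_2+a_4-a_1-a_5-\frac{(a_1-1)(a_5-a_1)}{D_{uv}}\right).$$
*If $a_1=0$, then $\mathrm{Ric}_O(uv,vw)\ge(a_2+a_4-a_5-2)/D_{vw}$.*

*Proof.* (a) Leave the mass on the $d_v-2$ common neighbors of $uv$ and $vw$ in place. Move the mass on $vw$ to $uv$, and the mass on $ux$ to $wx$ for $x\ne v$.

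(b) Here $D_{uv}=a_1+\dots+a_4-2$ and $D_{vw}=a_2+\dots+a_5-2$. Put $\lambda=1/D_{uv}$ and $\mu=1/D_{vw}$, so $\lambda\ge\mu$. Leave mass $\mu$ on each edge $vy$ with $y\ne u,w$. Move $\mu$ from $uv'$ to $wv'$ for each $v'\ne v$ in the class of $v$. Move $\mu$ to $uv$, taking it from the edges between $u$ and the first class if $a_1\ge1$. These steps cost $a_3\mu$.

The remaining mass $a_5\mu$ goes to the edges between $w$ and the fifth class. If $a_1=0$, it travels distance at most $2$, which gives the stated bound. If $a_1\ge1$, the mass $\lambda$ on $vw$ travels distance $1$, the mass $a_1\lambda-\mu$ left between $u$ and the first class travels at most $3$, and the rest travels at most $2$. The total cost is at most $(a_3+2a_5-1)\mu+(a_1-1)\lambda$, so
$$\mathrm{Ric}_O(uv,vw)\ge(a_2+a_4-a_5-1)\mu-(a_1-1)\lambda .$$
The right side equals the stated expression. It is also an upper bound for $\kappa$, by Lemma 4.1(a) with $F=\{w\}$ and with $A,B$ the first and fifth classes. ∎

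### 4.2 Lower and upper drift

Fix a geodesic $\gamma=(x_0,\dots,x_n)$. The *level* of a vertex is its distance from $x_0$, and the *depth* of an index $i$ is $\min(i,n-i)$. Whenever the indices make sense, we write
$$d_i=d_{x_i},\qquad D_i=d_i+d_{i+1}-2,\qquad \kappa_i=\kappa(x_{i-1}x_i,x_ix_{i+1}),$$
$$T_i=N(x_{i-1})\cap N(x_{i+1}),\qquad t_i=|T_i|,\qquad s_i=d_i-t_{i-1}-t_{i+1}.$$
The set $T_i$ consists of the vertices that can replace $x_i$ in $\gamma$. It contains $x_i$ and lies in level $i$. The number $s_i\ge0$ counts the neighbors of $x_i$ outside $T_{i-1}\cup T_{i+1}$. Counting these neighbors as backward or as forward gives the *lower* and *upper drift* at the edge $x_ix_{i+1}$:
$$\ell_i=\frac{t_{i+1}+t_{i+2}-d_i}{D_i}\quad(0\le i\le n-3),\qquad h_i=\frac{d_{i+1}-t_{i-1}-t_i}{D_i}\quad(2\le i\le n-1).$$
Reversing $\gamma$ turns $\ell_i$ into $-h_{n-1-i}$. Both drifts lie in $[-1,1]$, because $1\le t_{i+2}\le d_{i+1}-1$ and $1\le d_i-t_{i+1}\le d_i-1$. For $2\le i\le n-3$,
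$$D_i\ell_i=t_{i+2}-t_{i-1}-s_i,\qquad D_ih_i=t_{i+2}-t_{i-1}+s_{i+1}.\tag{4.1}$$
In particular, $\ell_i\le h_i$.

**Lemma 4.3.** *Along any geodesic in any graph:*

*(a) for $3\le i\le n-1$,*
$$h_{i-1}-h_i\ge\kappa_i+(t_{i-1}-1)\left(\frac1{D_i}-\frac1{D_{i-1}}\right)_+;$$

*(b) for $0\le i\le n-7$,*
$$\ell_i-h_{i+6}\ge\kappa_{i+1}+\dots+\kappa_{i+6}.$$

*Proof.* (a) Apply Lemma 4.1(a) to $x_{i-1},x_i,x_{i+1}$, with $A=T_{i-2}$, $B=N(x_{i+1})\setminus T_i$, and either $C=T_{i-1}$ or $C=\{x_{i-1}\}$. The hypotheses hold because $A$ lies in level $i-2$, $C$ lies in level $i-1$, and $B$ lies in levels at least $i$. The result is
$$\kappa_i\le h_{i-1}-h_i-(t_{i-1}-|C|)\left(\frac1{D_i}-\frac1{D_{i-1}}\right).$$
The better of the two choices of $C$ gives (a).

(b) Passing to a subpath, we may assume $i=0$. Partition each $N(x_j)$ as $C_j\sqcup F_j$ according to the following table.

| $j$ | $F_j$ | levels in $C_j$ | levels in $F_j$ |
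|---|---|---|---|
| $0,1$ | $T_{j+1}$ | $\le j+1$ | $\ge j+1$ |
| $2,3$ | neighbors in level $j+1$ | $\le j$ | $\ge j+1$ |
| $4,5$ | neighbors in levels $j$ and $j+1$ | $\le j-1$ | $\ge j$ |
| $6,7$ | $N(x_j)\setminus T_{j-1}$ | $\le j-1$ | $\ge j-1$ |

The last two columns show that $C_j\cap F_{j+1}=\emptyset$ and that no edge joins $C_j$ to $F_{j+2}$. For $1\le j\le6$ we also have $x_{j-1}\in C_j$, $x_{j+1}\in F_j$, and $T_j\subseteq F_{j-1}\cap C_{j+1}$. So Lemma 4.1(a) applies to $x_{j-1},x_j,x_{j+1}$ with $A=C_{j-1}$ and $B=F_{j+1}$. It gives $\kappa_j\le\delta_{j-1}-\delta_j$, where $\delta_j=(|F_{j+1}|-|C_j|)/D_j$. Now sum over $j$, and note that $\delta_0=\ell_0$ and $\delta_6=h_6$. ∎

### 4.3 Decay of the drift

In this subsection $L(G)$ is nonnegatively curved. By Lemma 4.3(a) and reversal, both $h_i$ and $\ell_i$ are nonincreasing. Put
$$g_j=-D_jh_j=t_{j-1}+t_j-d_{j+1}.$$
For $3\le j\le n-3$, the definitions give
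$$t_{j-1}-t_{j+2}\ge g_j,\qquad D_{j-1}-D_j=t_{j-2}-t_{j-1}+s_{j-1}+g_j.\tag{4.2}$$
The inequality also holds for $j=2$, and the identity holds up to $j=n-1$.

**Lemma 4.4.** *If $2\le i\le n-5$ and $h_i<0$, then $h_{i+3}\le\frac54h_i$.*

*Proof.* For $j\ge i$, the number $g_j$ is a positive integer. Choose $p\in\{i+1,i+2,i+3\}$ such that $M=t_{p-2}$ is the largest of $t_{i-1},t_i,t_{i+1}$. Since $t_{i+2}<t_{i-1}$ and $t_{i+3}<t_i$, we have $t_{p-1},t_p\le M$.

Let $X=t_{p-1}-1$ and $Y=D_{p-1}-D_p$. From $d_{p+1}\ge t_p+1$ we get $X\ge g_p$, and so $M\ge2$. From (4.2) we get $Y\ge g_p$. Hence
$$XY\ge g_p(X+Y-g_p)=g_p(M-1+s_{p-1}).$$
On the other hand,
$$D_{p-1}=(M+t_p+s_{p-1})+(M+t_{p-1}-g_{p-1})-2\le4M-3+s_{p-1}\le5(M-1+s_{p-1}).$$
Lemma 4.3(a) now gives $h_{p-1}-h_p\ge XY/(D_{p-1}D_p)\ge-h_p/5$. Therefore $h_{i+3}\le h_p\le\frac54h_{p-1}\le\frac54h_i$. ∎

Set $\theta=(4/5)^{1/3}$.

**Corollary 4.5.** *For $0\le i\le n-8$, we have $\ell_i\ge-(4/5)^{\lfloor(n-i-8)/3\rfloor}$. If $i$ has depth $r\ge8$, then $\ell_i$ and $h_i$ are $O(\theta^r)$.*

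*Proof.* By Lemma 4.3(b), $\ell_i\ge h_{i+6}$. If $h_{i+6}<0$, apply Lemma 4.4 a total of $\lfloor(n-i-8)/3\rfloor$ times and use $h\ge-1$. Reversal gives the corresponding upper bound on $h_i$, and $\ell_i\le h_i$. ∎

This controls $s_i$ relative to $D_i$. That is not yet enough, because some $t_j$ could be much smaller than $D_i$. The next lemma shows that such an imbalance forces both drifts to vanish exactly.

**Lemma 4.6.** *There is an absolute constant $R_0$ with the following property. Let $i$ have depth $r\ge R_0$, and put $\varepsilon=\theta^r$ and $k=(t_{i-2}+t_i+t_{i+2})/3$. Then for $|j-i|\le10$:*

*(a) $s_j=O(\varepsilon k)$ and $t_{j+3}-t_j=O(\varepsilon k)$;*

*(b) if $(\ell_q,h_q)\ne(0,0)$ for some $q$ with $i-3\le q\le i+2$, then $t_j=(1+O(\varepsilon))k$.*

The proof is in Appendix A.1.

## 5 Structure of the Base Graph

### 5.1 Graphs with a long cycle

**Theorem 5.1.** *Suppose that $G$ contains an isometric cycle of length $n\ge14$. Then $L(G)$ is nonnegatively curved if and only if $G$ is a blow-up of the $n$-cycle whose class sizes $(t_i)_{i\in\mathbb Z/n}$ satisfy $t_{i+3}=t_i$ and take at most one value other than $1$.*

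*Proof.* Let the cycle be $(x_i)_{i\in\mathbb Z/n}$. Any eight consecutive vertices form a geodesic, so we may use the notation of sec. 4.2 and Lemma 4.3. Summing Lemma 4.3(b) around the cycle and using (4.1) gives
$$\sum_i\kappa_i\le-\frac16\sum_i\frac{s_i+s_{i+1}}{D_i}.\tag{5.1}$$

Suppose $L(G)$ is nonnegatively curved. Then all $s_i$ vanish. The sequence $h_i$ is periodic and nonincreasing, hence constant. Since $\sum_iD_ih_i=\sum_i(t_{i+2}-t_{i-1})=0$, we obtain $\ell_i=h_i=0$ and $t_{i+3}=t_i$ for all $i$.

Let $y\in T_i$. Replace $x_i$ by $y$, and mark the quantities of the new cycle with primes. Any five consecutive vertices of the new cycle form a geodesic, since replacing an interior vertex of a geodesic yields a geodesic. This suffices for Lemma 4.3(a), so $h'$ and $\ell'$ are constant. They agree with $h$ and $\ell$ far from $i$, so they vanish, and hence $s'\equiv0$. As $T'_{i+3}=T_{i+3}$, we get
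$$T'_{i+1}=N(x_{i+2})\setminus T_{i+3}=T_{i+1}.$$
Likewise $T'_{i-1}=T_{i-1}$, and therefore $N(y)=T_{i-1}\cup T_{i+1}$. The sets $T_i$ are disjoint because the cycle is isometric, and they cover $G$ because $G$ is connected. So $G$ is a blow-up with $3$-periodic class sizes.

It remains to decide which such blow-ups qualify. In Lemma 4.2(b) we have $a_1=a_4$ and $a_2=a_5$, so the curvature is nonnegative exactly when $a_1=1$ or $a_1=a_5$. Any two distinct class sizes occur as $a_1,a_5$. The pairs in Lemma 4.2(a) always have nonnegative curvature. This proves both directions. ∎

The possible patterns are thus $(k,k,k)$ and, when $3$ divides $n$, also $(1,k,k)$ and $(1,1,k)$.

### 5.2 The general case

We first show that no long branch leaves the middle of a geodesic.

**Lemma 5.2.** *There is an absolute constant $R_1$ with the following property. Let $L(G)$ be nonnegatively curved, let $\gamma$ be a geodesic, and let $x_j$ be a vertex of $\gamma$ nearest to a vertex $z$. If $j$ has depth at least $R_1$, then $d(z,\gamma)<40$.*

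The proof is in Appendix A.2. In outline, a branch makes some $s_i$ positive, so Lemma 4.6(b) determines the degrees near its root. The lower drift along the branch then starts at about $-1/8$ or below, and Corollary 4.5 bounds the length of the branch.

**Theorem 5.3.** *There is an absolute constant $R$ with the following property. If $L(G)$ is nonnegatively curved, then either $G$ is one of the blow-ups in Theorem 5.1, or every vertex of $G$ is within distance $R$ of every geodesic of length $\operatorname{diam}G$.*

*Proof.* We may assume that $G$ has no isometric cycle of length at least $14$. A cycle that is not isometric has a shortcut, so its edge set is a sum modulo $2$ of shorter cycles. By induction, every cycle is a sum of cycles of length at most $13$.

Let $\gamma=(x_0,\dots,x_n)$ be a geodesic with $n=\operatorname{diam}G$. Put $i=R_1+200$ and $R=2i$. We may assume $n>R$. Let $z$ be a vertex with $d(z,\gamma)\ge40$, and let $x_j$ be a nearest vertex of $\gamma$. By Lemma 5.2, after reversing $\gamma$ if necessary, we have $j<R_1$.

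Suppose that $y$ is in level $i$ and $d(y,x_i)\le90$. A nearest vertex $x_q$ to $y$ has $|q-i|\le90$, so Lemma 5.2 gives $d(y,x_q)<40$. Then $|q-i|<40$, and so $d(y,x_i)<80$.

Let $Z$ be the set of edges between levels $i$ and $i+1$ whose endpoint in level $i$ is within distance $80$ of $x_i$. If a cycle of length at most $13$ meets $Z$, then by the previous paragraph all of its edges between these two levels lie in $Z$. Their number is even. It follows that every closed walk in $G$ uses $Z$ an even number of times.

Let $P$ be a geodesic from $z$ to $x_j$, and $Q$ a geodesic from $z$ to $x_n$. The path $x_j,\dots,x_n$ uses $Z$ exactly once. Hence $P$ or $Q$ contains a vertex $y$ in level $i$ with $d(y,x_i)\le80$. If $y$ were on $P$, then $x_j$ would be a nearest vertex to $y$, giving $i-j\le d(y,x_j)\le80$, which is false. So $y$ is on $Q$, and
$$n\ge d(z,y)+d(y,x_n)\ge\big(d(z,\gamma)-80\big)+(n-i).$$
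Thus $d(z,\gamma)\le i+80\le R$. ∎

**Remark 5.4.** In the second case, the distance between any two vertices differs from the difference of their levels by at most $4R$. Away from the ends the structure is exact. If $G$ has maximum degree $\Delta$, then at depth at least $3\log_{5/4}\Delta+O(1)$ the integers $D_i\ell_i$ and $D_ih_i$ vanish, by Corollary 4.5. The same holds after replacing $x_i$ by any $y\in T_i$. As in the proof of Theorem 5.1, this gives $N(y)=T_{i-1}\cup T_{i+1}$.

### 5.3 Positive curvature

Let $\zeta=1.409\ldots$ be the positive root of $3\zeta^3=\zeta^2+\zeta+5$.

**Theorem 5.5.** *Among graphs of maximum degree at most $\Delta\ge2$ with positively curved line graph, the largest diameter is*
$$2\log_\zeta\Delta+O(1).$$

The proof is in Appendix A.3. For the upper bound, Lemma 4.6(b) lets us replace the growth rate in Lemma 4.4 by the optimal rate $\zeta$. The matching examples are blow-ups of paths whose class sizes fall short of the central size by about a constant times $\zeta^{|i|}$. Irregularity is essential in these examples.

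**Theorem 5.6.** *If $G$ is regular and $L(G)$ is positively curved, then $\operatorname{diam}G\le3$. Equality holds for the $3$-dimensional cube.*

*Proof.* On a geodesic $x_0,\dots,x_4$, Lemma 4.3(a) gives $(t_3-t_1)/D_2=h_2-h_3>0$. The reversed geodesic gives $t_1>t_3$, a contradiction.

For a path $u,v,w$ in the cube, let $v'$ be the other common neighbor of $u$ and $w$, and let $x$ and $z$ be their remaining neighbors. Move $uv'$ to $wv'$, $ux$ to $uv$, and $vw$ to $wz$. This shows $\mathrm{Ric}_O(uv,vw)\ge1/4$. ∎

## 6 Comparison with Other Curvature Notions

For Forman's curvature on unweighted graphs, Tian et al. (2025) prove
$$\mathrm{Ric}_F^{L(G)}(uv,vw)=\mathrm{Ric}_F^G(uv)+\mathrm{Ric}_F^G(vw).$$
Nonnegative Ollivier curvature, by contrast, is typically lost on passing to the line graph. By Theorem 5.1, it is lost for every hypercube of dimension at least $7$ and every product of two or more cycles of length at least $14$. Inequality (5.1), which needs no curvature assumption, bounds the loss from below.

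The approximation of Tian et al. (2025), the mean of their upper and lower bounds, can miss this effect. If $G$ is $d$-regular and triangle-free, their bounds for the unweighted line graph are $\pm(d-2)/(2d-2)$. The mean of these is zero, whatever the geometry of $G$.

## 7 Discussion

We have shown that a graph with nonnegatively curved line graph is a path or a cycle up to a universal additive error. For clustering, this means that negative line graph curvature is not by itself evidence of overlap. Even an isolated community has negatively curved pairs of edges once it extends far enough in two dimensions or along three branches. This supports the choice of Tian et al. (2025) to search for a cut-off rather than to cut by sign.

Some questions remain open. We have not optimized $R$, and our proof gives a very large value, so Theorem 5.3 says nothing about graphs of small diameter. We do not know whether the length $14$ in Theorem 5.1 is optimal. Our results concern unweighted line graphs, and hence the first step of the Ricci flow. It would be interesting to know what survives for the weights produced by later steps, or under a bound $\kappa\ge-\varepsilon$.

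## Appendix A Deferred Proofs

### A.1 Proof of Lemma 4.6

We work with indices $|j-i|\le4000$. This range has absolute length, so Corollary 4.5 gives $\ell_j,h_j=O(\varepsilon)$ throughout it. We take $R_0$ large enough that $\varepsilon$ is small compared with all implicit constants.

(a) By (4.1), both $s_j+s_{j+1}$ and $t_{j+2}-t_{j-1}$ are $O(\varepsilon D_j)$. Let $\sigma_j=t_{j-1}+t_j+t_{j+1}\ge3$. From
$$D_j=\sigma_j+t_{j+2}+s_j+s_{j+1}-2$$
we get $\frac23\sigma_j\le D_j\le(2+O(\varepsilon))\sigma_j$. Hence $\sigma_{j+1}-\sigma_j=t_{j+2}-t_{j-1}=O(\varepsilon\sigma_j)$, and so $\sigma_j=(1+O(\varepsilon))\sigma_i$ throughout the range. Also
$$3k-\sigma_i=(t_{i-2}-t_{i+1})+(t_{i+2}-t_{i-1})=O(\varepsilon\sigma_i).$$
Therefore
$$\sigma_j=(3+O(\varepsilon))k,\qquad k\le D_j\le7k,$$
and (a) follows on the whole range.

(b) Since $\ell_q\le h_q$, either $\ell_q<0$ or $h_q>0$. The statement is symmetric under reversal, so assume $\ell_q<0$. Then $H_j=-h_j$ is positive and nondecreasing for $j\ge q+6$.

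For $p\in\{q+7,q+8,q+9\}$, put $\beta_p=t_{p-2}-t_{p-1}$. By (4.2), $\beta_p\le D_{p-1}-D_p$. Lemma 4.3(a) then gives
$$(t_{p-1}-1)\beta_p\le D_{p-1}D_p(H_p-H_{p-1})\le49k^2H_p.\tag{A.1}$$
Summing the inequality in (4.2) gives
$$t_{p-1}-1\ge\sum_{l=0}^{999}g_{p+3l}\ge1000\,kH_p>0.$$
Hence $\beta_p\le k/20$. The three numbers $\beta_p$ have sum $t_{q+5}-t_{q+8}=O(\varepsilon k)$, so $|\beta_p|\le k/9$.

The three numbers $t_{p-1}$ therefore differ by at most $2k/9$. Their mean is $(1+O(\varepsilon))k$, so each is at least $k/2$. Each is also at least $2$, so $t_{p-1}-1\ge k/4$. Returning to (A.1), we get $\beta_p\le196\,kH_p=O(\varepsilon k)$. Using the sum once more gives $|\beta_p|=O(\varepsilon k)$. So three consecutive $t_j$ equal $(1+O(\varepsilon))k$, and (a) extends this to all $|j-i|\le10$. ∎

### A.2 Proof of Lemma 5.2

Suppose the conclusion fails. Moving $z$ along a geodesic towards $x_j$, we may assume $d(z,\gamma)=40$. Let
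$$X=\{x_0,x_n\}\cup T_1\cup\dots\cup T_{n-1},$$
and let $y_0,\dots,y_m=z$ be a shortest path from $X$ to $z$. The set $X$ contains $\gamma$ and lies within distance $1$ of it, so $m\in\{39,40\}$. Also $y_0\in T_i$ for some $i$ with $|i-j|\le80$. Take $\varepsilon$ and $k$ as in Lemma 4.6 for this $i$. By the choice of $R_1$, we can make $\varepsilon$ as small as we wish.

**Degrees near the root.** Let $\gamma'$ be obtained from $\gamma$ by replacing $x_i$ with $y_0$, and mark its quantities with primes. Then $T'_q=T_q$ for $q\ne i\pm1$, so both geodesics have the same $k$. A vertex of $T'_{i+1}\setminus T_{i+1}$ is a neighbor of $x_{i+2}$ outside $T_{i+1}\cup T_{i+3}$, so there are at most $s_{i+2}$ such vertices. Similarly, $|T'_{i-1}\setminus T_{i-1}|\le s_{i-2}$. Since $y_1\notin X$, Lemma 4.6(a) gives
$$1\le|N(y_0)\setminus X|\le s'_i+s_{i-2}+s_{i+2}=O(\varepsilon k).\tag{A.2}$$
In particular, additive constants can be absorbed into $O(\varepsilon k)$.

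One of $s'_i,s_{i-2},s_{i+2}$ is positive. By (4.1), Lemma 4.6(b) applies to $\gamma$ or to $\gamma'$. So $t_{i-2},t_i,t_{i+2}$ all equal $(1+O(\varepsilon))k$. These indices cover all residues modulo $3$, so Lemma 4.6(a) gives the same estimate for all $t_q$ and $t'_q$ with $|q-i|\le2$. Consequently $x_{i-1}$, $y_0$ and $x_{i+1}$ have degree $(2+O(\varepsilon))k$.

**The first edge of the branch.** Suppose $y_1$ had a neighbor in $\{x_{i-1}\}\cup T_{i-2}$ and another in $\{x_{i+1}\}\cup T_{i+2}$. Their levels differ by at most $2$, so they would be $x_{i-1}$ and $x_{i+1}$. This would give $y_1\in T_i\subseteq X$. By symmetry, we may therefore assume that $y_1$ has no neighbor in $\{x_{i-1}\}\cup T_{i-2}$. We apply Lemma 4.1 twice to $(u,v,w)=(x_{i-1},y_0,y_1)$.

First use part (a) with $A=\emptyset$, $B=N(w)\setminus N(u)$ and $C=\{u\}$. Since $|B|\ge d_w-d_u=D_{vw}-D_{uv}$, we get
$$1-\frac{D_{uv}+1}{D_{vw}}\le\frac{|B|-1}{D_{vw}}\le\frac{d_v-1}{D_{uv}}=\frac12+O(\varepsilon).$$
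As $D_{uv}=(4+O(\varepsilon))k$, this yields
$$D_{vw}\le(8+O(\varepsilon))k.\tag{A.3}$$

Next use part (b) with $A=T_{i-2}$ and $B=N(y_1)\cap N(y_3)$. The set $A\subseteq X$ lies in level $i-2$ and misses $N(w)$, while every vertex of $B$ is at distance $2$ from $X$. So the hypotheses hold, and
$$|N(y_1)\cap N(y_3)|\le d_v-t_{i-2}.\tag{A.4}$$

**Conclusion.** Let $\ell^*$ be the lower drift at the first edge of the geodesic $y_0,\dots,y_m$. Since $N(y_2)$ misses $X$, (A.2) and (A.4) give
$$D_{vw}\,\ell^*=|N(y_0)\cap N(y_2)|+|N(y_1)\cap N(y_3)|-d_v\le-k+O(\varepsilon k).$$
By (A.3), $\ell^*\le-1/8+O(\varepsilon)$. But $m\ge39$, so Corollary 4.5 gives $\ell^*\ge-(4/5)^{10}>-1/9$. This is a contradiction for small $\varepsilon$. ∎

### A.3 Proof of Theorem 5.5

**Upper bound.** Let $\gamma$ be a geodesic of length $n$, which we may assume exceeds any given absolute constant. By Lemma 4.3(a), $h_i$ is strictly decreasing. Put $q=\lfloor n/2\rfloor$. If $\ell_q\le0$, then $h_{q+7}<0$. If $\ell_q>0$, then the reversed geodesic has negative upper drift at index $n-1-q$. So we may assume that $h_m<0$ for some $m=n/2+O(1)$. For $j\ge m$, the numbers $H_j=-h_j$ increase, and $H_m\ge1/D_m\ge1/(2\Delta)$.

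Let $R_2$ be a large absolute constant, and let $m\le i\le n-R_2$. The depth of $i$ is at least $n-i-O(1)$. Lemma 4.6(b) gives $t_{i+1}/t_i=1+O(\theta^{n-i})$, so $t_i\ge t_m/2$ when $R_2$ is large. By (4.2), the positive integers $t_m,t_{m+3},t_{m+6},\dots$ strictly decrease, so $t_m\ge n/6-O(1)$. Put $\eta_i=\theta^{n-i}+1/n$. Then $\sum_i\eta_i=O(1)$, and Lemma 4.6 gives
$$t_j-1=(1+O(\eta_i))t_i,\qquad D_j=(4+O(\eta_i))t_i\qquad(|j-i|\le3).$$

Now let $i\ge m+3$. Applying $d_j\ge t_{j-1}+t_{j+1}$ for $j=i-3,i-2,i-1$, we get
$$\begin{aligned}\sum_{j=i-3}^ig_j&=t_{i-4}+2t_{i-3}+2t_{i-2}+2t_{i-1}+t_i-(d_{i-2}+d_{i-1}+d_i+d_{i+1})\\&\le d_{i-3}+d_{i-2}-d_i-d_{i+1}=D_{i-3}-D_i.\end{aligned}$$
Summing Lemma 4.3(a) over the indices $i-2,i-1,i$ therefore gives
$$H_i-H_{i-3}\ge\min_{i-3\le j<i}(t_j-1)\cdot\frac{D_{i-3}-D_i}{D_{i-3}D_i}\ge\left(\frac14-O(\eta_i)\right)\sum_{j=i-3}^iH_j.$$
So for an absolute constant $c$,
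$$3H_i\ge(1-c\eta_i)\,(H_{i-1}+H_{i-2}+5H_{i-3}),$$
and we may assume $c\eta_i\le1/2$.

Let $\rho_i$ be the minimum of $H_j\zeta^{-j}$ over $j\in\{i-2,i-1,i\}$. Since $\zeta^{-1}+\zeta^{-2}+5\zeta^{-3}=3$, the last inequality implies $\rho_i\ge(1-c\eta_i)\rho_{i-1}$. The product of the factors $1-c\eta_i$ is at least an absolute constant $c'>0$. Hence
$$1\ge H_{n-R_2}\ge\frac{c'\,\zeta^{\,n-R_2-m-2}}{2\Delta},$$
which gives $n\le2\log_\zeta\Delta+O(1)$.

**Lower bound.** For $j\ge0$, let $b_j=\lceil3\zeta^j\rceil-2$. Fix $K\ge4$, and blow up the path on $\{-K,\dots,K\}$ with class sizes
$$c_i=\sum_{j=|i|}^Kb_j.$$
This graph has diameter $2K$ and maximum degree at most $2c_0=O(\zeta^K)$. It suffices to show that $\mathrm{Ric}_O>0$ on its line graph.

All classes have size at least $b_4=10$, so the pairs in Lemma 4.2(a) have positive curvature. For the other pairs we may assume, by symmetry, that the middle vertex lies in class $i$ with $0\le i\le K-1$. Then $(a_1,\dots,a_5)=(c_{i+2},\dots,c_{i-2})$, where $c_{K+1}=0$, and $a_1$ is the smallest of the five.

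Put $b_{-1}=-b_0$ and $b_{-2}=-b_1$, so that $c_j-c_{j+1}=b_j$ for $-2\le j\le K$. Then
$$a_2+a_4-a_1-a_5=b_{i+1}-b_{i-2},\qquad a_5-a_1=b_{i-2}+b_{i-1}+b_i+b_{i+1}.$$
We have $b_j<3\zeta^j-1$ for all $j\ge-2$, and so
$$b_i+b_{i-1}+5b_{i-2}<9\zeta^{i+1}-7<3b_{i+1}.$$
This is equivalent to
$$a_2+a_4-a_1-a_5>\tfrac14(a_5-a_1).$$
If $a_1\ge1$, then $D_{uv}\ge4a_1-2$, so $(a_1-1)/D_{uv}<1/4$. If $a_1=0$, then $a_2+a_4-a_5>a_5/4>2$. In both cases Lemma 4.2(b) gives $\mathrm{Ric}_O>0$. ∎
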